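# Budget Recycling Is Optimal: The Exact Price of Acceptance in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget Recycling Differential Privacy (BR-DP) spends extra privacy budget on regenerating the unacceptable outputs of a private kernel. We ask whether any other use of that budget can guarantee more, and show that none can. For arbitrary $f$-DP kernels and an arbitrary total budget, a recycler that tosses its coin once is optimal in the worst case over tasks. The lower bound holds on datasets $\{0,1\}^n$ against all mechanisms, including those that never call the kernel. As a consequence, the limits of optimal acceptance curves under pure DP are exactly the functions $\rho(\epsilon)$ for which $e^{-\epsilon}\rho/(1-\rho)$ is nondecreasing. We also determine the exact guarantee when the error boundary may be relaxed by a large additive amount. An $\epsilon_y$-DP kernel with acceptance rate $\rho$ can then always be boosted to near certainty if and only if the total budget is at least $\min\{2\epsilon_y,\log(1+(e^{\epsilon_y}-1)/\rho)\}$.

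## 1. Introduction

Analysts who use Differential Privacy (DP) often care about a single number: the probability that the released answer is good enough. Jiang, Du, Sharma and Yan [1] call it the *acceptance rate*. Their BR-DP framework raises it by dividing the budget between a DP kernel, which generates answers, and a recycler, which discards each unacceptable answer with probability $q$.

Several lines of work improve a private mechanism by running it again. Privacy boosting [2] extends BR-DP to general data-dependent acceptance regions, at the cost of an additional leakage term caused by normalization. Gupta et al. [3] amplify the success probability when a small additive loss of quality is allowed. Liu and Talwar [4] show that repeating a kernel until its private score passes a threshold costs a factor of two in $\epsilon$, and that this factor is needed for selection among private candidates. Papernot and Steinke [5] and Cohen et al. [6] study other random numbers of repetitions, and Talwar [7] bounds the number of runs required.

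These results concern ways of using given algorithms. They leave open whether a designer who knows the entire task could always do better by starting afresh. We therefore ask: *if a task can be solved with a certain budget and acceptance rate, what acceptance rate must be possible at another budget? Does recycling attain it?*

Our contributions are the following.

1. We give a one-coin recycler. It agrees with BR-DP for additive noise and removes the normalization leakage of [2] in general (Theorem 1).
2. We prove that it is optimal for every finite list of kernel guarantees and every total budget, with no black-box restriction (Theorem 2).
3. We characterize the limits of optimal acceptance curves under pure DP (Theorem 3).
4. We find the exact limiting guarantee under a relaxed error boundary (Theorem 4). The factor two of [4] is unavoidable for all mechanisms when $\rho\le 1/(1+e^{\epsilon_y})$, and can be improved for every larger $\rho$.

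## 2. Preliminaries of Differential Privacy

This section fixes our measures of privacy and utility.

### 2.1 DP and Its Accounting

A mechanism $Q$ assigns a distribution $Q_X$ on an output space $\mathcal Y$ to each dataset $X$. A *test* is a function $T:\mathcal Y\to[0,1]$, and $Q_X(T)$ is its mean. The *privacy profile* of $Q$ is
$$\delta_Q(\epsilon)=\sup_{X\sim X'}\sup_T\,\big[Q_X(T)-e^\epsilon Q_{X'}(T)\big],$$
where $\sim$ is a symmetric neighbor relation. The mechanism is $(\epsilon,\delta)$-DP if $\delta_Q(\epsilon)\le\delta$.

**Definition 1.** A *power function* is a continuous, concave, nondecreasing $h:[0,1]\to[0,1]$ such that $h(t)>t$ on $(0,1)$, and $x\le h(t)$ if and only if $1-t\le h(1-x)$. A mechanism $P$ is *$h$-DP* if $P_X(T)\le h(P_{X'}(T))$ for all neighbors and tests.

This is $f$-DP [8] with $f=1-h$, so it includes $(\epsilon,\delta)$-DP, Gaussian DP and their compositions. Pure $\epsilon_y$-DP corresponds to $h(t)=\min\{e^{\epsilon_y}t,\,1-e^{-\epsilon_y}(1-t)\}$, which satisfies
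$$e^{\epsilon_y}h(t)-t=(e^{\epsilon_y}-1)\min\{1,(1+e^{\epsilon_y})t\}.\tag{1}$$

### 2.2 Utility-privacy Tradeoff

**Definition 2.** A *task* consists of datasets, outputs and a loss $\ell(X,y)\ge0$ with $|\ell(X,y)-\ell(X',y)|\le1$ for $X\sim X'$. The acceptable outputs are $S_X=\{y:\ell(X,y)=0\}$. For an integer $k\ge0$, put
$$\operatorname{acc}_k(Q)=\inf_X Q_X\big(\ell(X,\cdot)\le k\big).$$
The *acceptance rate* is $\operatorname{acc}=\operatorname{acc}_0$. A *cube task* has finitely many outputs and datasets $\{0,1\}^n$, with neighbors differing in one bit.

In the setting of [1], $\ell$ is the amount by which the error exceeds the boundary $\theta$, divided by the query sensitivity. Any other family of acceptance regions is covered by taking $\ell=\mathbf 1[y\notin S_X]$. Our positive results hold for all tasks, and our lower bounds use cube tasks.

## 3. One-Coin Budget Recycling

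In this section, $P$ is an $h$-DP kernel with $\operatorname{acc}(P)\ge\rho$, where $0<\rho<1$.

### 3.1 Mechanism Overview

**Budgeting Phase:** Choose data-independent *weights* $b,\lambda\ge0$ with $b+\lambda\le1$. A single toss selects one of the next three phases.

**Releasing Phase:** With probability $b$, release one draw from $P_X$.

**Recycling Phase:** With probability $\lambda$, draw until the output is acceptable, and release that output.

**Abstaining Phase:** Otherwise, release a fixed output $y_0$.

Several kernels with guarantees $(h_i,\rho_i)$ can share the toss, using weights with $\sum_i(b_i+\lambda_i)\le1$.

### 3.2 Output Distribution

With one kernel, the output distribution is
$$Q_X=b\,P_X+\lambda\,P_X(\cdot\mid S_X)+(1-b-\lambda)\,\mathbf 1_{y_0}.$$
Suppose that $b+\lambda=1$ and $P_X(S_X)=\rho$ for every $X$, as happens for additive noise. Then this is the BR-DP distribution with $1-q=b/(b+\lambda/\rho)$. When $P_X(S_X)$ varies, tossing a coin in every round divides the density by $1-q\,P_X(S_X^c)$, which produces the extra leakage in [2]. Tossing once keeps the reweighting of $P_X$ inside the fixed interval $[b,b+\lambda/\rho]$.

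## 4. Privacy Leakage Analysis

We now bound the privacy profile of the recycler. Define
$$U(x)=bx+\lambda\min\{1,x/\rho\},\qquad V(t)=bt+\lambda\,(t-1+\rho)_+/\rho,$$
$$D_{h,\rho}(\epsilon;b,\lambda)=\max_{0\le t\le1}\big[U(h(t))-e^\epsilon V(t)\big]\ \ge 0.\tag{2}$$

**Theorem 1.** *The one-coin recycler satisfies*
$$\operatorname{acc}(Q)\ge\sum_i(b_i\rho_i+\lambda_i),\qquad \delta_Q(\epsilon)\le\sum_iD_{h_i,\rho_i}(\epsilon;b_i,\lambda_i)\quad(\epsilon\ge0).$$

*Proof.* The first bound is immediate. For the second, fix a kernel, neighbors $X,X'$ and a test $T$, and put $t=P_{X'}(T)$. Then $P_X(T)\le h(t)$, so $P_X(T\mid S_X)\le\min\{1,h(t)/\rho\}$. Likewise $P_{X'}(1-T\mid S_{X'})\le(1-t)/\rho$. This kernel therefore contributes at most $U(h(t))$ to $Q_X(T)$ and at least $V(t)$ to $Q_{X'}(T)$. Abstention contributes equally to both. ∎

For $L\ge0$, let $\rho_L$ be the rate whose odds are $e^L$ times those of $\rho$:
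$$\rho_L=\frac{\rho e^L}{1-\rho+\rho e^L}.$$

**Proposition 1.** *Let the kernel be $(\epsilon_y,\delta_y)$-DP. Every acceptance rate $\rho'\le\rho_L$ can be reached with $(\epsilon_y+L,\ \delta_y\rho'/\rho)$-DP.*

*Proof.* Take $b=\rho'e^{-L}/\rho$ and $\lambda=\rho'(1-e^{-L})$. Then $b\rho+\lambda=\rho'$ and $b+\lambda\le1$. In (2), use $U(x)\le(\rho'/\rho)x$, $V(t)\ge bt$ and $h(t)\le e^{\epsilon_y}t+\delta_y$. ∎

**Remark 1.** Theorem 2 of [1] leaves $\delta_y$ unchanged, which is not possible for every kernel. Consider noise that equals $0$ with probability $\delta_y$ and is Laplacian otherwise. Recycling enlarges the atom at the true answer, so the result is not $(\epsilon,\delta_y)$-DP for any $\epsilon$. We do not use the accounting results of [1] or [2].

## 5. Utility-Oriented Optimality

In this section, we show that Theorem 1 cannot be improved. We then derive the consequences for budgeting.

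### 5.1 Optimal Budgeting Principles

**Theorem 2.** *Fix power functions $h_1,\dots,h_r$, rates $\rho_1,\dots,\rho_r\in(0,1)$ and $\eta>0$. There is a cube task with the following properties.*

1. *For each $i$, it has an $h_i$-DP kernel with acceptance rate at least $\rho_i$.*
2. *For every mechanism $Q$ there are weights such that*
$$\operatorname{acc}(Q)\le\sum_i(b_i\rho_i+\lambda_i)+\eta,\qquad \delta_Q(\epsilon)\ge\sum_iD_{h_i,\rho_i}(\epsilon;b_i,\lambda_i)-\eta e^\epsilon\quad\text{for all }\epsilon\ge0.$$

Intuitively, each dataset has so many neighbors that a mechanism can usefully control only two things per kernel: its mass on acceptable outputs and its mass on unacceptable ones. Appendix A builds such a task on a finite neighbor graph. Appendix B transfers tasks from any finite graph to the cube, and Appendix C completes the proof.

A *total budget* is a function $\delta:[0,\infty)\to[0,1]$, and $Q$ meets it if $\delta_Q\le\delta$. A single pair $(\epsilon,\delta)$ is the case where the function equals $1$ elsewhere. Let $\rho_{\rm rec}$ be the value of the convex program over weights
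$$\max\ \sum_i(b_i\rho_i+\lambda_i)\quad\text{subject to}\quad\sum_iD_{h_i,\rho_i}(\epsilon;b_i,\lambda_i)\le\delta(\epsilon)\ \text{ for all }\epsilon\ge0.\tag{3}$$

**Proposition 2.** *Every task with such kernels admits acceptance rate $\rho_{\rm rec}$ within the total budget. On the tasks of Theorem 2, the optimal acceptance rate tends to $\rho_{\rm rec}$ as $\eta\to0$, for every total budget.*

*Proof.* The first claim is Theorem 1. For the second, the weights range over a compact set on which $D$ is continuous. If mechanisms meet the budget, every limit point of the weights that Theorem 2 assigns to them is therefore feasible for (3). ∎

Thus $\rho_{\rm rec}$ is exactly what the kernel guarantees imply. Two cases have simple closed forms.

**Proposition 3.**

1. *For pure $\epsilon_i$-DP kernels and a pure total budget $\epsilon$, we have $\rho_{\rm rec}=\max_{i:\epsilon_i\le\epsilon}(\rho_i)_{\epsilon-\epsilon_i}$. An empty maximum is $0$.*
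2. *For one $(\epsilon_y,\delta_y)$-DP kernel with $0<\delta_y\le\rho$ and any total budget $(\epsilon,\delta)$, we have $\rho_{\rm rec}\le\rho\delta/\delta_y$. Equality holds if $\epsilon\ge\epsilon_y$ and $\rho\delta/\delta_y\le\rho_{\epsilon-\epsilon_y}$.*

*Proof.* Proposition 1 gives both lower bounds.

In the first case every term $D$ must vanish. Taking small $t$ in (2) gives $(b_i+\lambda_i/\rho_i)e^{\epsilon_i}\le e^\epsilon b_i$. If $\epsilon_i>\epsilon$, this forces $b_i=\lambda_i=0$. Otherwise it gives $b_i\rho_i+\lambda_i\le(b_i+\lambda_i)(\rho_i)_{\epsilon-\epsilon_i}$.

In the second case, $t=0$ gives $\delta\ge U(\delta_y)=(b\rho+\lambda)\delta_y/\rho$. ∎

In particular, if the kernel already uses all of $\delta$, no finite increase of $\epsilon$ guarantees any gain.

### 5.2 The Possible Tradeoff Curves

The *optimal acceptance curve* of a task maps $\epsilon$ to the supremum of $\operatorname{acc}(Q)$ over $\epsilon$-DP mechanisms. Recycling constrains its shape, and in the limit this is the only constraint.

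**Theorem 3.** *A function $\rho:(0,\infty)\to(0,1)$ is a pointwise limit of optimal acceptance curves of cube tasks if and only if $e^{-\epsilon}\rho(\epsilon)/(1-\rho(\epsilon))$ is nondecreasing.*

*Proof.* Necessity follows from Proposition 1 with $\delta_y=0$, by passing to the limit.

Conversely, the condition makes $\rho$ increasing. Let $\epsilon_1,\epsilon_2,\dots$ be a dense sequence containing its discontinuities. For the guarantees $(\epsilon_i,\rho(\epsilon_i))_{i\le r}$, Proposition 3 gives $\rho_{\rm rec}=\rho(\epsilon_j)$ at each budget $\epsilon_j$ with $j\le r$. By Proposition 2, some cube task has a curve within $1/r$ of $\rho$ at these points. These curves are monotone and converge to $\rho$ at every $\epsilon_j$, hence everywhere. ∎

## 6. Recycling with a Relaxed Error Boundary

An analyst may agree to widen the error boundary by $k$ times the sensitivity, as in private amplification [3], [4]. This section determines how much that concession can buy.

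### 6.1 The Exact Guarantee

Fix $\epsilon_y>0$, $\rho\in(0,1)$ and $\epsilon\ge0$, and put $L=\epsilon-\epsilon_y$. Consider all tasks that have an $\epsilon_y$-DP kernel with acceptance rate at least $\rho$. Let $A_k$ be the infimum over these tasks of $\sup\{\operatorname{acc}_k(Q):Q\text{ is }\epsilon\text{-DP}\}$. By Section 5, $A_0=\rho_L$ when $L\ge0$.

**Theorem 4.** *As $k\to\infty$, $A_k$ increases to*
$$A_\infty=\min\left\{1,\ \frac{e^\epsilon-1}{e^{\epsilon_y}-1}\ \inf_{j=0,1,2,\dots}\ e^{jL}\max\Big\{\rho,\frac{e^{-j\epsilon_y}}{1+e^{\epsilon_y}}\Big\}\right\}.\tag{4}$$
*The bound $A_k\le A_\infty$ holds already for cube tasks. Moreover, $A_\infty=1$ if and only if*
$$\epsilon\ \ge\ \epsilon^*:=\min\Big\{2\epsilon_y,\ \log\Big(1+\frac{e^{\epsilon_y}-1}{\rho}\Big)\Big\}.$$

The proof is in Appendix D. When $L\ge0$ and $\rho\ge1/(1+e^{\epsilon_y})$, formula (4) becomes
$$A_\infty=\min\Big\{1,\ \rho\,\frac{e^\epsilon-1}{e^{\epsilon_y}-1}\Big\}.$$
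In this range $\epsilon_y=\log(1+\rho(e^{\epsilon^*}-1))$, which is the formula for privacy amplification by subsampling at rate $\rho$. Removing the failures thus costs exactly what subsampling at the acceptance rate saves.

### 6.2 A Graded Recycler

Above the threshold, a sharper analysis of the repetition scheme of [4] suffices.

**Proposition 4.** *Let $\kappa>0$. Release each draw $y$ with probability $e^{-\kappa\ell(X,y)}$, and recycle it otherwise. The result is $(\epsilon^*+2\kappa)$-DP, uses at most $1/\rho$ draws in expectation, and has $\operatorname{acc}_k\ge1-e^{-\kappa k}/\rho$ for all $k$.*

*Proof.* The output distribution is $e^{-\kappa\ell(X,\cdot)}P_X/m_X$, where $m_X\ge\rho$. This gives the last two claims. Between neighbors, the numerator changes by a factor of at most $e^{\epsilon_y+\kappa}$. By concavity, $m_{X'}/m_X\le e^\kappa h(m_X)/m_X\le e^\kappa h(\rho)/\rho$. Finally, $e^{\epsilon_y}h(\rho)/\rho=e^{\epsilon^*}$. ∎

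## 7. Numerical Comparison

For $\epsilon<2\epsilon_y$, the guarantees of [4] and [6] do not apply. The truncated negative binomial scheme of [5] allows $\epsilon=c\,\epsilon_y$ with $1<c<2$. As its expected number of runs grows, the generating function of that number tends to $1-(1-x)^{2-c}$, so its success probability tends to $\rho^{2-c}$. Table 1 compares this value with our formulas.

**Table 1.** Guaranteed acceptance rates for $\epsilon_y=1$.

| $\rho$ | $\epsilon$ | Same boundary, $A_0$ | Relaxed, using [5] | Relaxed, optimal $A_\infty$ | $\epsilon^*$ |
|---|---|---|---|---|---|
| 0.1 | 1.50 | 0.155 | 0.316 | 0.334 | 2 |
| 0.5 | 1.25 | 0.562 | 0.595 | 0.725 | 1.490 |
| 0.5 | 1.50 | 0.622 | 0.707 | 1 | 1.490 |
| 0.9 | 1.10 | 0.909 | 0.910 | 1 | 1.068 |

## 8. Limitations and Future Works

Our optimality results concern the worst case over tasks. A particular query can have better mechanisms, and our hard tasks are very large. It would be useful to know how small they can be made. Theorem 4 treats pure DP and does not give the exact value of $A_k$ for $0<k<\infty$. Below $\epsilon^*$, its mechanism need not be efficient. Finally, we account only for the released output, so the number of draws must stay hidden; see [9].

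## 9. Conclusion

Given only the privacy and acceptance guarantees of some kernels, one-coin recycling attains the best acceptance rate that any method can promise. Under pure DP, each additional unit of budget multiplies the odds of acceptance by $e$, and this law characterizes the limits of optimal tradeoff curves. With a relaxed boundary, the price of near certainty is exactly $\epsilon^*$.

## References

[1] B. Jiang, J. Du, S. Sharma, Q. Yan. Budget recycling differential privacy. IEEE S&P, 2024. arXiv:2403.11445.

[2] B. Jiang, W. Zhang, D. Lu, J. Du, S. Sharma, Q. Yan. Meeting utility constraints in differential privacy: a privacy-boosting approach. arXiv:2412.10612.

[3] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

[4] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.

[5] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

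[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.

[7] K. Talwar. Privacy-computation trade-offs in private repetition and metaselection. arXiv:2410.19012.

[8] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[9] J. Awan, V. Rao. Privacy-aware rejection sampling. arXiv:2108.00965.

[10] S. Haney, A. Machanavajjhala, B. Ding. Design of policy-aware differentially private algorithms. arXiv:1404.3722.

[11] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal., 2012.

## Appendix A. Construction of the Hard Tasks

The construction averages over a large box, in the manner of the Hunt–Stein argument from statistics.

Let $C=\{\pm1,\dots,\pm N\}$. A *channel* is a vector $(p_c)_{c\in C}$ of positive rationals with sum $1$. Put
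$$h_p(t)=\max\Big\{\sum_c\tau_cp_c:\ \tau\in[0,1]^C,\ \sum_c\tau_cp_{-c}\le t\Big\}.$$
A *move* is a family $(J_c)_{c\in C}$ of rational distributions on pairs of *labels* $(s,s')\in\{0,1\}^2$. It goes from the *rate* $m=\sum_cp_cJ_c(s=1)$ to the rate $m'=\sum_cp_{-c}J_c(s'=1)$. We require $m,m'\in(0,1)$, and write $m[1]=m$ and $m[0]=1-m$.

**Lemma 1.** *Fix a channel, finitely many moves, an integer $k\ge0$ and $\eta>0$. If $k>0$, assume that every move has $s=s'$ almost surely. There is a finite task, with loss in $\{0,\dots,k+1\}$ and datasets partitioned by rate, with the following properties.*

*(a) It has an $h_p$-DP kernel whose acceptance rate is at least the smallest rate minus $\eta$.*

*(b) Each move from $m$ to $m'$ gives a random pair $(X,X')$ of equal or neighboring datasets, whose marginals are uniform on the datasets of rates $m$ and $m'$. Each $\psi:C\times\{0,1\}^2\to[0,1]$ gives a random test $T$, defined jointly with this pair. For every family $(Q_X)$ of measures of mass at most $1$, there are numbers $\alpha_m(s)\ge0$, independent of the move and of $\psi$, such that*
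$$\mathbb E\,Q_X(\ell(X,\cdot)\le k)\le\alpha_m(1),\qquad \alpha_m(0)+\alpha_m(1)\le\mathbb E\,Q_X(\mathcal Y),\tag{5}$$
$$\mathbb E\,Q_X(T)=\sum_{c,s,s'}\psi(c,s,s')\,p_c\,J_c(s,s')\,\frac{\alpha_m(s)}{m[s]},\tag{6}$$
$$\Big|\mathbb E\,Q_{X'}(T)-\sum_{c,s,s'}\psi(c,s,s')\,p_{-c}\,J_c(s,s')\,\frac{\alpha_{m'}(s')}{m'[s']}\Big|\le\eta.\tag{7}$$

*Proof.* **Datasets.** Let $H=\lceil1/\eta\rceil$, let $K$ be large, and let $B=\{-K,\dots,K\}^N$. Call $z\in B$ a boundary point if $\|z\|_\infty=K$. Let $e_1,\dots,e_N$ be the unit vectors and $e_{-c}=-e_c$. Put $W(z)=W_0\prod_{c=1}^N(p_c/p_{-c})^{z_c}$, with $W_0$ chosen so that all counts below are integers. Then
$$W(z)\,p_c=W(z+e_c)\,p_{-c}\qquad(c\in C).\tag{8}$$
Take $|\mathcal Y|=\sum_{z\in B}W(z)$. A dataset of rate $m$ is a map $X=(z_X,s_X):\mathcal Y\to B\times\{0,1\}$ that takes each value $(z,s)$ exactly $W(z)m[s]$ times.

**Neighbors.** Fix a move. Whenever $z,z+e_c\in B$, create $W(z)p_cJ_c(s,s')$ *tickets* of type $c$ reading $(z,s)\to(z+e_c,s')$. At most $W(z)m[s]$ tickets leave $(z,s)$. By (8), at most $W(z)m'[s']$ tickets enter $(z,s')$. Both bounds are equalities off the boundary.

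Also by (8), equally many tickets leave and enter each $z$. We can therefore make all the bounds equalities by adding *idle* tickets $(z,s)\to(z,s')$ at boundary points.

There are now $|\mathcal Y|$ tickets. Deal them to the outputs uniformly at random. Their left sides define $X$ and their right sides define $X'$, and both marginals are uniform. Two distinct datasets are neighbors if they can arise in this way, in either order, from some move.

**Loss.** Put $\ell(X,y)=k+1$ if $s_X(y)=0$. Otherwise put
$$\ell(X,y)=\min\big\{k+1,\ (\|z_X(y)\|_\infty-K+H+k+1)_+\big\}.$$
For $k=0$ the sensitivity bound is automatic. For $k>0$, a non-idle ticket preserves the label and changes $\|z\|_\infty$ by at most one, while an idle ticket has loss $k+1$ on both sides.

**Kernel.** Let $P_X(y)=1/(|B|\,W(z_X(y)))$. Under $P_X$, the point $z_X(y)$ is uniform on $B$, and the label is independent of it with mean $m$. Hence $P_X(S_X)\to m$ as $K\to\infty$.

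Let $\vartheta=2K/(2K+1)$. In any deal, the outputs with tickets of type $c$ have total mass $\vartheta p_c$ under $P_X$ and $\vartheta p_{-c}$ under $P_{X'}$, with constant likelihood ratio. Outputs with idle tickets have ratio one. Since $h_p$ is concave and $h_p(t)\ge t$, the $h_p$-DP inequality holds for $(X,X')$. Replacing $c$ by $-c$ gives it for $(X',X)$. This proves (a).

**Tests.** Let $\omega(z)=\min\{1,(K-\|z\|_\infty)/H\}$. With $X$ uniform of rate $m$, define
$$\alpha_m(s)=\mathbb E\sum_yQ_X(y)\,\omega(z_X(y))\,\mathbf 1[s_X(y)=s].$$
Loss at most $k$ forces $s=1$ and $\omega=1$, which gives (5).

If $y$ holds the type-$c$ ticket $(z,s)\to(z+e_c,s')$, set
$$T(y)=\omega(z)\psi(c,s,s'),\qquad T'(y)=\omega(z+e_c)\psi(c,s,s').$$
Set both to zero on idle tickets. Then $|T-T'|\le1/H\le\eta$.

Given $X$, the ticket of $y$ is uniform among those leaving $X(y)=(z,s)$. Off the boundary, it has type $c$ and new label $s'$ with probability $p_cJ_c(s,s')/m[s]$. On the boundary, $\omega(z)=0$. This proves (6).

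Given $X'$, the ticket of $y$ is uniform among those entering $X'(y)$. By (8), the corresponding probability off the boundary is $p_{-c}J_c(s,s')/m'[s']$. So the sum in (7) equals $\mathbb E\,Q_{X'}(T')$, and (7) follows. ∎

## Appendix B. Transfer to Standard Datasets

Haney et al. [10] relate DP on tree-shaped policy graphs to standard DP. We need arbitrary finite graphs, and obtain them using the $\mathbb Z_2$-homology cover, whose geometry inside the cube was exploited in [11].

**Lemma 2.** *Fix a finite task with loss in $\{0,\dots,k+1\}$, power functions $h_1,\dots,h_r$ and $\eta\in(0,1)$. There is a cube task with the following properties.*

*(a) Every mechanism $\tilde Q$ for the cube task gives a mechanism $Q$ for the original task with $\delta_Q\le\delta_{\tilde Q}$ and $\operatorname{acc}_k(Q)\ge\operatorname{acc}_k(\tilde Q)$.*

*(b) Every $h_i$-DP mechanism $P$ for the original task gives an $h_i$-DP mechanism for the cube task with acceptance rate at least $\operatorname{acc}(P)-\eta$.*

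*Proof.* **Encoding.** Let $R>k$ be a large integer. Every finite graph has finite covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups. Let $G$ be a cover of the neighbor graph with girth greater than $100R^2$, and let $d$ be its path metric. Pull back $\ell$ and $P$ to $G$.

Choose a root in each component of $G$. Give the components binary tags of equal length, at mutual Hamming distance greater than $3R$. A cube dataset has one bit for each edge of $G$, followed by the tag bits. For a vertex $v$, let $F_v$ consist of the datasets that carry the tag of its component and whose edge set has boundary $v+\text{root}$ modulo 2.

Flipping the bit of an edge $vw$ maps $F_v$ bijectively onto $F_w$. If $v\ne w$ lie in one component, a member of $F_v$ and a member of $F_w$ differ in an edge set containing a path from $v$ to $w$. Writing $g_X(v)$ for the Hamming distance from $X$ to $F_v$, we obtain
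$$d(v,w)\le g_X(v)+g_X(w)\tag{9}$$
within each component. Define
$$\tilde\ell(X,y)=\max_v\,\big(\ell(v,y)-g_X(v)\big)_+.$$
This loss has sensitivity at most one, and $\tilde\ell(X,\cdot)\ge\ell(v,\cdot)$ for $X\in F_v$.

**Part (a).** For each original dataset, average $\tilde Q_X$ over the union of the sets $F_v$ of its lifts $v$. For neighboring datasets, these unions are perfectly matched by cube edges. Averaging the privacy and utility inequalities proves (a).

**Decoding.** For (b), we map every cube dataset to a random vertex. Regard $G$ as a metric graph with unit edges, and put $g_X=\min_vg_X(v)$. Suppose $g_X<R$, with the minimum attained at $v_0$. The tags determine the component of $v_0$ uniquely. On that component define
$$\Psi_X(u)=\max_v\big[d(u,v)-(1+1/R)\,g_X(v)\big],$$
where $v$ ranges over its vertices. Let $u_X$ be a minimizer. Call $v$ *active* if it attains the maximum at $u_X$.

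By (9), $\Psi_X(v_0)\le R$. Also $\Psi_X(u)\ge d(u,v_0)-2R$. Hence $d(u_X,v_0)\le3R$ and $\Psi_X(u_X)\ge-2R$. By (9) again, $d(u_X,v)\le4R+g_X(v)$. An active $v$ therefore satisfies $-2R\le4R-g_X(v)/R$, which gives $d(u_X,v)\le10R^2$.

The ball of radius $20R^2$ about $u_X$ is an isometrically embedded tree. For each $u$ in this ball, some active $v$ satisfies $d(u,v)=d(u,u_X)+d(u_X,v)$. Otherwise a small step from $u_X$ toward $u$ would decrease every active term, contradicting minimality. Thus
$$\Psi_X(u)\ge\Psi_X(u_X)+d(u,u_X).\tag{10}$$
Taking $u$ to be an active vertex $w$, with its corresponding $v$, also gives
$$2\Psi_X(u_X)=d(v,w)-(1+1/R)\big(g_X(v)+g_X(w)\big)\le0.\tag{11}$$

Now let $X\sim X'$ with $g_X,g_{X'}<R$. They determine the same component, and (9) gives $d(u_X,u_{X'})\le8R$. We have $|\Psi_X-\Psi_{X'}|\le1+1/R$. Adding (10) for $X$ at $u_{X'}$ to (10) for $X'$ at $u_X$ yields
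$$d(u_X,u_{X'})\le1+1/R.$$

Define a random vertex $w_X$ as follows. With probability $(1-g_X/R)_+$, round $u_X$ to an endpoint of its edge, choosing each endpoint with probability one minus its distance from $u_X$. Otherwise use a fixed vertex.

For neighbors $X,X'$, parametrize a path through $u_X$ and $u_{X'}$ so that its vertices are integers. Round both points by adding the same uniform variable on $[0,1)$ and taking the floor. The results differ by more than one with probability at most $1/R$. The probabilities of using the fixed vertex differ by at most $1/R$, also when $g_X$ or $g_{X'}$ is at least $R$. Hence, for all neighbors, $w_X$ and $w_{X'}$ can be coupled to be equal or adjacent with probability at least $1-2/R$.

**Privacy in (b).** Write $h=h_i$ and $\bar P_X=\mathbb E\,P_{w_X}$. The coupling and Jensen's inequality give $\bar P_X(E)\le h(\bar P_{X'}(E))+2/R$ for every event $E$. Put
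$$\tilde P_X=(1-\eta/2)\,\bar P_X+(\eta/2)\operatorname{Unif}(\mathcal Y).$$
For a nonempty proper event $E$, let $\tau=|E|/|\mathcal Y|$. Concavity gives
$$h(\tilde P_{X'}(E))\ge\tilde P_X(E)-2/R+(\eta/2)\big(h(\tau)-\tau\big).$$
The finitely many numbers $h(\tau)-\tau$ are positive and do not depend on $R$. For large $R$, the $h$-DP inequality thus holds for all events, and by concavity for all tests.

**Utility in (b).** If $g_X\ge k+1$, every output is acceptable. Otherwise the fixed vertex is used with probability at most $k/R$. Every $v$ with $g_X(v)\le k$ lies in the component of $u_X$, and (11) gives $d(u_X,v)\le g_X(v)+k/R$. An endpoint $w$ with $d(w,v)>g_X(v)$ for some such $v$ is at distance at least $1-k/R$ from $u_X$, so it is chosen with probability at most $k/R$.

With probability at least $1-3k/R$, we therefore have $d(w_X,v)\le g_X(v)$ whenever $g_X(v)\le k$. In that event, $\ell(w_X,y)=0$ implies $\ell(v,y)\le g_X(v)$ for all $v$, that is, $\tilde\ell(X,y)=0$. Taking $R\ge6k/\eta$ finishes the proof. ∎

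## Appendix C. Proof of Theorem 2

**Step 1: approximating a power function.** For each $h$ and $\xi>0$, there is a channel with $h_p\le h$ such that every $t$ has some $t'$ with $|t-t'|\le\xi$ and $h_p(t')\ge h(t)-\xi$.

Indeed, the graph of $h$, joined to the origin by a vertical segment, is invariant under $(t,x)\mapsto(1-x,1-t)$. Inscribe a fine symmetric polygonal path with $2N$ segments. Their increments have the form $(p_{-c},p_c)$, $c\in C$. Mix $p$ with a small multiple of the uniform distribution on $C$. Since $h$ is concave and $h(t)>t$ on $(0,1)$, the inequality $\sum_{c\in E}p_c\le h(\sum_{c\in E}p_{-c})$ becomes strict for every nonempty proper $E\subset C$. A small perturbation then makes $p$ rational.

**Step 2: two moves.** Fix such a channel and a rational $m\in(\rho,1)$ with $m\le\rho+\xi$. Order the types $c$ by decreasing $p_c/p_{-c}$. Lay them along $[0,1]$ in this order twice: with lengths $p_c$ on an $x$-axis, and with lengths $p_{-c}$ on a $t$-axis. The increasing map that matches the intervals linearly is $x=h_p(t)$.

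For a uniform point of interval $c$, define two moves from $m$ to $m$:

- The *extremal* move has $s=\mathbf 1[x\le m]$ and $s'=\mathbf 1[t\ge1-m]$.
- The *neutral* move has $s=s'$, with mean $m$, independently of the point.

Apply Lemma 1 to these moves with $k=0$ and accuracy $\eta'$. Given $Q$, write $\alpha(s)=\alpha_m(s)$. For $t_0\in[0,1]$, use $\psi(c,s,s')=\Pr[t\le t_0\mid c,s,s']$. In this step, $U$ and $V$ are formed with $m$ in place of $\rho$.

*Case 1: $\alpha(1)/m\ge\alpha(0)/(1-m)$.* Use the extremal move, with $b=\alpha(0)/(1-m)$ and $\lambda=\alpha(1)-bm$. Then $\alpha(s)/m[s]=b+\lambda s/m$. The sum in (6) is the integral of this weight over $x\le h_p(t_0)$, which is $U(h_p(t_0))$. The sum in (7) is the integral of $b+\lambda s'/m$ over $t\le t_0$, which is $V(t_0)$.

*Case 2: otherwise.* Use the neutral move, with $b=\alpha(0)+\alpha(1)$ and $\lambda=0$. The two sums are again $U(h_p(t_0))$ and $V(t_0)$.

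In both cases,
$$b+\lambda=\alpha(0)+\alpha(1),\qquad bm+\lambda\ge\alpha(1).\tag{12}$$

**Step 3: several kernels.** Build such a task for each $(h_i,\rho_i)$. Form a task whose datasets are tuples $(X_1,\dots,X_r)$, with distinct tuples neighboring when every coordinate is equal or neighboring. Its output set is the disjoint union of the sets $\mathcal Y_i$, and its loss on $\mathcal Y_i$ is $\ell_i(X_i,\cdot)$. Each kernel keeps its guarantees.

Given a mechanism $Q$, restrict it to $\mathcal Y_i$ and average uniformly over the coordinates other than $X_i$. Step 2 applied to these measures gives $b_i,\lambda_i$ and a move. By (5) and (12),
$$\sum_i(b_i+\lambda_i)\le1,\qquad\operatorname{acc}(Q)\le\sum_i(b_im_i+\lambda_i).$$
Draw the $r$ pairs and their tests independently, and let $T$ equal the $i$th test on $\mathcal Y_i$. Given the $i$th pair and test, the other coordinates of $X$ are independent and uniform, as are those of $X'$. So (6) and (7) apply to each block. Optimizing $t_0$ in each block gives
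$$\delta_Q(\epsilon)\ge\mathbb E\big[Q_X(T)-e^\epsilon Q_{X'}(T)\big]\ge\sum_iD_{h_{p_i},m_i}(\epsilon;b_i,\lambda_i)-r\eta'e^\epsilon.$$

The functions $U$ and $V$ are nondecreasing. They are Lipschitz in their argument and in the rate on $[\rho_i,1]$, uniformly over weights. By Step 1, replacing $(h_{p_i},m_i)$ by $(h_i,\rho_i)$ costs $O(\xi)e^\epsilon$ in the last bound and at most $\xi$ in the acceptance bound.

Choose $\xi$ small, and then choose $\eta'$ small with $2\eta'<\min_i(m_i-\rho_i)$. Lemma 2 with accuracy $\eta'$ gives the required cube task. ∎

## Appendix D. Proof of Theorem 4

The sequence $A_k$ is nondecreasing by definition.

**Upper bound.** Fix $k$ and $j$. Take the channel on $\{\pm1\}$ with a rational ratio $p_1/p_{-1}=e^{\epsilon_0}$, where $\epsilon_0$ is slightly below $\epsilon_y$. Then $h_p$ is the power function of $\epsilon_0$-DP. Choose rational rates $m_0<\dots<m_{j+1}$, with $m_0$ slightly above $\rho$ and $m_{i+1}$ slightly below $h_p(m_i)$.

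For each $i\le j$ there are rationals $\gamma_1,\gamma_{-1}\in(0,1)$ with
$$p_1\gamma_1+p_{-1}\gamma_{-1}=m_i,\qquad p_{-1}\gamma_1+p_1\gamma_{-1}=m_{i+1}.$$
They are obtained by interpolating between $\gamma_1=\gamma_{-1}=m_i$ and the test attaining $h_p(m_i)$. Define a move from $m_i$ to $m_{i+1}$ by $J_c(1,1)=\gamma_c$ and $J_c(0,0)=1-\gamma_c$.

Apply Lemmas 1 and 2 with small accuracy $\eta$. The resulting cube task has an $\epsilon_y$-DP kernel with acceptance rate at least $\rho$. Take any $\epsilon$-DP mechanism $\tilde Q$ for it, pass to the finite task by Lemma 2(a), and write $\alpha_i=\alpha_{m_i}(1)$. Then $\operatorname{acc}_k(\tilde Q)\le\alpha_0$.

Apply the DP inequality to the test for $\psi=\mathbf 1[c=1,s=1]$, and to the complement of the test for $\psi=\mathbf 1[s=1]$. By (6) and (7),
$$\frac{\alpha_i}{m_i}\le e^{\epsilon-\epsilon_0}\frac{\alpha_{i+1}}{m_{i+1}}+O(\eta),\qquad 1-\alpha_j\le e^\epsilon(1-\alpha_{j+1})+O(\eta).$$
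Combining these inequalities gives
$$e^\epsilon-1+O(\eta)\ \ge\ e^\epsilon\alpha_{j+1}-\alpha_j\ \ge\ \frac{\alpha_0}{m_0}\,e^{-j(\epsilon-\epsilon_0)}\big(e^{\epsilon_0}m_{j+1}-m_j\big)-O(\eta).$$

Let $\eta\to0$. Then let $\epsilon_0\to\epsilon_y$ and $m_i\to h^i(\rho)$, where $h^i$ is the $i$th iterate of the power function of $\epsilon_y$-DP. This function multiplies its argument by $e^{\epsilon_y}$ until the argument exceeds $1/(1+e^{\epsilon_y})$. By (1), the last parenthesis therefore tends to
$$(e^{\epsilon_y}-1)\min\{1,(1+e^{\epsilon_y})e^{j\epsilon_y}\rho\}.$$
Solving for $\alpha_0$ bounds $A_k$ by the $j$th term of (4).

**Lower bound.** If $L<0$, then $A_\infty=0$. If $L=0$, then $A_\infty=\rho$, which the kernel attains. Assume $L>0$.

Put $\kappa=k^{-1/2}$, and *flag* a draw $y$ with probability $1/(1+e^{\kappa(\ell(X,y)-k/2)})$. This probability and its complement change by a factor of at most $e^\kappa$ between neighbors. The pair consisting of $y$ and its flag is thus $\epsilon_1$-DP, with $\epsilon_1=\epsilon_y+\kappa$. The probability $m_X$ of a flag is at least $\rho_1=\rho(1-e^{-\sqrt k/2})$.

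Take $k$ large enough that $L_1=\epsilon-\epsilon_1>0$. Let $h$ now be the power function of $\epsilon_1$-DP, which is a bijection of $[0,1]$. Let $A$ be the value of (4) at $(\epsilon_1,\rho_1,\epsilon)$. For $m\in[\rho_1,1]$, define
$$a_j(x)=\frac{A\,x\,e^{-jL_1}}{\max\{\rho_1,h^{-j}(x)\}},\qquad a(m)=\sup_{j\ge0,\ 0\le x\le m}a_j(x).$$
The function $a$ is nondecreasing and at least $A$. We claim that, for $\rho_1\le m\le m'\le h(m)$,
$$\frac{a(m')}{m'}\le\frac{a(m)}{m}\le e^{L_1}\frac{a(m')}{m'},\qquad e^\epsilon a(m')-a(m)\le e^\epsilon-1.\tag{13}$$

For the first inequality, $a_j(x)/x$ is nonincreasing, so $a_j(x'm/m')\ge a_j(x')\,m/m'$ for every $x'\le m'$.

For the second, let $x\le m$ and $x'=xm'/m\le m'$. Concavity gives $x'\le h(x)$, and hence $a_{j+1}(x')\ge e^{-L_1}a_j(x)\,m'/m$.

For the third, let $x'\le m'$. First, $e^\epsilon a_0(x')-a(m)\le(e^\epsilon-1)A\le e^\epsilon-1$. Next put $x=h^{-1}(x')\le m$. By (1) and $h^{-j}(x)\ge e^{-j\epsilon_1}x$,
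$$\begin{aligned}e^\epsilon a_{j+1}(x')-a_j(x)&=Ae^{-jL_1}(e^{\epsilon_1}-1)\,\frac{\min\{1,(1+e^{\epsilon_1})x\}}{\max\{\rho_1,h^{-j}(x)\}}\\&\le Ae^{-jL_1}(e^{\epsilon_1}-1)\min\{1/\rho_1,\ (1+e^{\epsilon_1})e^{j\epsilon_1}\}.\end{aligned}$$
By the definition of $A$, this is at most $e^\epsilon-1$. This proves (13). Taking $m'=m$ also shows that $a\le1$.

The mechanism is as follows. With probability $a(m_X)$, recycle until a draw is flagged, and release it. Otherwise release a fixed output.

The flag probabilities $m\le m'$ of two neighbors satisfy $m'\le h(m)$, so (13) applies. The released part is the flagged part of the kernel multiplied by $a(m_X)/m_X$, and so it changes by a factor of at most $e^{\epsilon_1+L_1}=e^\epsilon$. The abstention probabilities satisfy $1-a(m')\le1-a(m)\le e^\epsilon(1-a(m'))$. Hence the mechanism is $\epsilon$-DP.

A draw with loss above $k$ is flagged with probability at most $e^{-\sqrt k/2}$. Therefore $A_k\ge A-e^{-\sqrt k/2}/\rho_1$. Since $L>0$, only boundedly many $j$ matter in (4) near $(\epsilon_y,\rho)$, so $A\to A_\infty$ as $k\to\infty$.

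**The threshold.** The term $j=0$ of (4) is at least one exactly when $e^\epsilon-1\ge(e^{\epsilon_y}-1)\min\{1/\rho,\,1+e^{\epsilon_y}\}$, that is, when $\epsilon\ge\epsilon^*$. In that case $L>0$, and either $\rho(e^\epsilon-1)\ge e^{\epsilon_y}-1$ or $L\ge\epsilon_y$. Either alternative makes every other term at least one as well. ∎
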